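\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bJ}{\mathbf{J}_\beta}
\newcommand{\bK}{\mathbf{K}_\beta}
\newcommand{\bS}{\boldsymbol{\Sigma}_\beta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Higher-order accuracy of robust Wald-type and Rao-type tests\\ under cyclic-stress accelerated tests and interval monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jaenada, Pardo and Prajapat showed that Wald-type and Rao-type statistics based on the density power divergence have chi-square limits in interval-monitored cyclic-stress life tests with log-normal lifetimes. The data in such a test are counts, so the usual higher-order theory does not describe the error of this approximation. We develop that theory for simple and composite hypotheses and for every tuning parameter. With $K$ units and $r$ restrictions, the error is $O(K^{-r/(r+1)})$ for every inspection schedule. For almost every schedule with $L\ge10$ inspections, the null distribution has an expansion in powers of $1/K$ with remainder $O(K^{-\rho})$ for every $\rho<(L-1)/8$, uniformly on compact parameter sets. At a fixed parameter value the error is $O(1/K)$ for almost every schedule with $L\geq 8$, and six inspections suffice for Rao-type tests of simple hypotheses. We deduce non-randomized tests whose level error is $O(K^{-\rho})$, and show that the parametric bootstrap has level error $O(K^{-2})$ when $L\ge18$. Lower bounds show that the exponent can grow at most linearly in $L$ and that exceptional schedules exist.
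\end{abstract}

\noindent\textbf{Keywords:} Accelerated life testing; Cyclic-stress loading; Density power divergence; Edgeworth expansion; Lattice data; Bartlett-type correction; Parametric bootstrap.\\[2pt]
\textbf{MSC 2020:} 62E20, 62F03, 62F35, 62F40, 62N05

\section{Introduction}

In a cyclic-stress accelerated life test (CyALT), units run under a load that alternates between two levels. When the units are examined only at scheduled times, the experiment records one failure count for each inspection interval and stress condition. Jaenada, Pardo and Prajapat \cite{JPPa} estimated the log-normal CyALT model from such counts by minimizing a weighted density power divergence (DPD) \cite{BHHJ}. In \cite{JPP}, following the general constructions of \cite{BMMP,BGMP}, they introduced Wald-type and Rao-type tests and proved that the statistics converge to chi-square laws under the null hypothesis. These limit theorems hold at a fixed parameter value and give no rate. The agreement between actual and nominal level was examined there by simulation.

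For continuous data the accuracy of such tests is well understood. Bhattacharya and Ghosh \cite{BG} and Chandra and Ghosh \cite{CG} obtained asymptotic expansions under Cram\'er's condition. Such expansions justify Bartlett-type corrections \cite{CF} and the higher-order accuracy of the bootstrap \cite{Beran}. Partial Cram\'er conditions \cite{BaiRao,WHB} still require a continuous component, which counts do not have. The obstacle is real: Frydenberg and Jensen \cite{FJ} found that the Bartlett correction need not improve a test based on lattice data.

Two lines of work address discrete data. The first counts lattice points. Esseen \cite{Esseen} obtained the rate $K^{-r/(r+1)}$ for the squared norm of a standardized sum in $\R^r$. Yarnold \cite{Yarnold} and Ulyanov and Zubov \cite{UZ} studied multinomial goodness-of-fit statistics, and G\"otze and Ulyanov \cite{GU} reached $O(1/K)$ for Pearson's statistic with at least five degrees of freedom; see \cite{Gaunt} for a recent account. The tests of \cite{JPP} have at most three degrees of freedom, and their acceptance regions are thin curved tubes in the space of counts. The second line shows that sums of discrete variables with generic atoms have expansions of high order \cite{BHW,AP,Bobkov,DF}. Song \cite{Song} made the results of Angst and Poly \cite{AP} uniform. These results need a Diophantine condition on the whole sum of which the statistic is a function. They are relevant to the Rao-type statistic for a simple hypothesis, once that condition has been verified for the score. They do not cover the other statistics, which depend nonlinearly on the full lattice vector of counts.

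In this paper we sharpen the chi-square theorems of \cite{JPP} in three ways. We prove a uniform rate for every design. We prove expansions, of an order that grows linearly with the number of inspections, for almost every schedule. Finally, we use their uniformity to calibrate the tests in the presence of nuisance parameters. We do not know of earlier expansions of this kind for Wald or restricted score statistics computed from grouped data.

The proofs start from the classical Poisson summation method for lattice points \cite{Hlawka} and use two features of the problem. First, the estimating equations are affine in the counts, so the statistics are constant on affine subspaces. This geometry is familiar for maximum likelihood in curved exponential families \cite{Efron}. Here it reduces the nonlinear problem to a Diophantine condition on the score at nearby parameter values. Second, the first two derivatives of the score of a cell with respect to its right endpoint never vanish together (Lemma~\ref{lem:wronski}). This allows a Borel--Cantelli argument of the kind used for generic atoms in \cite{AP}, although our atoms cannot be varied freely.

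Section~\ref{sec:model} describes the model and the estimator, and Section~\ref{sec:tests} the test statistics. Section~\ref{sec:main} states the rates, the expansions and the lower bounds. Section~\ref{sec:calib} treats calibrated tests, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\section{Model, assumptions and parameter estimation}\label{sec:model}

\subsection{Test scenario and model assumptions}

There are $R\ge2$ stress conditions. Condition $i$ spends a fraction $\tau\in(0,1)$ of each cycle at level $s_{iC}$ and the rest at level $s_F$, where $0\le s_F<s_{1C}<\dots<s_{RC}\le1$. It receives $K_i=\pi_iK$ of the $K$ independent units. The proportions $\pi=(\pi_i)$ may vary with $K$ but are bounded away from zero. Under the cumulative exposure model, a log-lifetime under condition $i$ is $N(\mu_i,\sigma^2)$, with
\[
\mu_i(\theta)=\alpha_0-\ln\{\tau e^{-\alpha_1s_{iC}}+(1-\tau)e^{-\alpha_1s_F}\},\qquad \theta=(\alpha_0,\alpha_1,\sigma)^\top .
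\]
The parameter space $\Theta$ is any open subset of $\R\times(-\infty,1)\times(0,\infty)$. This includes the choice $\alpha_1<0$ of \cite{JPP}, and it also allows the hypothesis $\alpha_1=0$ of no stress effect to lie in the interior.

Units are inspected at $L\ge2$ times $IT_1<\dots<IT_L$. We call $y=(\ln IT_1,\dots,\ln IT_L)$ the \emph{schedule}. It ranges over $\mathcal Y=\{y\in\R^L:y_1<\dots<y_L\}$, and ``almost every'' refers to Lebesgue measure on $\mathcal Y$. Put $a_{ij}=(y_j-\mu_i)/\sigma$, $a_{i0}=-\infty$ and $a_{i,L+1}=\infty$. The counts $(n_{i1},\dots,n_{i,L+1})$, $i=1,\dots,R$, are independent multinomial vectors with cell probabilities
\[
p_{ij}(\theta)=\Phi(a_{ij})-\Phi(a_{i,j-1}),
\]
where $\Phi$ and $\phi$ denote the standard normal distribution function and density. Some coordinates of $\theta$ may be known. In that case $\theta$ stands for the $q$ remaining coordinates and $\Theta$ for the corresponding slice; otherwise $q=3$.

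\subsection{The weighted minimum density power divergence estimator}

Fix $\beta\ge0$ and put $\widehat p_{ij}=n_{ij}/K_i$. The estimator $\widehat\theta$ minimizes over $\Theta$ the loss
\begin{equation}\label{eq:loss}
\sum_{i=1}^R\pi_i\sum_{j=1}^{L+1}\Big\{p_{ij}^{1+\beta}-\Big(1+\frac1\beta\Big)\widehat p_{ij}\,p_{ij}^{\beta}+\frac1\beta\,\widehat p_{ij}^{\,1+\beta}\Big\}.
\end{equation}
For $\beta=0$ the inner sum is the Kullback--Leibler divergence, and $\widehat\theta$ is the maximum likelihood estimator. Write $\psi_{ij}=p_{ij}^{\beta-1}\nabla p_{ij}$. The gradient of \eqref{eq:loss} is $(1+\beta)U(\theta)$, where
\[
U(\theta)=\sum_{i,j}\pi_i\,\psi_{ij}(\theta)\{p_{ij}(\theta)-\widehat p_{ij}\}.
\]
Let $\psi_i$ be the random vector equal to $\psi_{ij}$ with probability $p_{ij}$, and set
\[
\bJ=\sum_{i,j}\pi_i\,\psi_{ij}\nabla p_{ij}^\top,\qquad \bK=\sum_i\pi_i\operatorname{Cov}(\psi_i),\qquad \bS=\bJ^{-1}\bK\bJ^{-1}.
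\]
Nonsingularity of $\bJ$ is a hypothesis in \cite{JPP}. It holds automatically.

\begin{lemma}\label{lem:reg}
The matrices $\bJ$ and $\bK$ are positive definite on $\Theta$. If $\theta_n,\theta_0\in\Theta$ and $p_{ij}(\theta_n)\to p_{ij}(\theta_0)$ for all $i,j$, then $\theta_n\to\theta_0$.
\end{lemma}

\section{Testing hypotheses in CyALT}\label{sec:tests}

A simple null hypothesis is $\theta=\theta_0$, and then $r=q$. A composite null hypothesis is $\theta\in\Theta_0=\{\theta\in\Theta:h(\theta)=0\}$. Here $h:\Theta\to\R^r$ is $C^\infty$, and $H=\partial h^\top/\partial\theta$ has rank $r$.

\subsection{Wald-type tests}
The statistics for simple and composite hypotheses are, respectively,
\begin{equation}\label{eq:wald}
K(\widehat\theta-\theta_0)^\top\bS(\theta_0)^{-1}(\widehat\theta-\theta_0)
\qquad\text{and}\qquad
K\,h^\top(H^\top\bS H)^{-1}h\,\big|_{\theta=\widehat\theta}.
\end{equation}

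\subsection{Rao-type tests}
Let $\widetilde\theta$ minimize \eqref{eq:loss} over $\Theta_0$, and put $Q=\bJ^{-1}H(H^\top\bJ^{-1}H)^{-1}$. The two statistics are
\begin{equation}\label{eq:rao}
K\,U^\top\bK^{-1}U\,\big|_{\theta=\theta_0}
\qquad\text{and}\qquad
K\,U^\top Q(Q^\top\bK Q)^{-1}Q^\top U\,\big|_{\theta=\widetilde\theta}.
\end{equation}

Throughout, $T$ is any of the four statistics in \eqref{eq:wald} and \eqref{eq:rao}. The event that $T$ is undefined has exponentially small probability, and we give $T$ an arbitrary value there. We write $G_r$ and $g_r$ for the distribution function and density of $\chi^2_r$. The limit theorems of \cite{JPP} state that $P_{\theta_0}(T\le x)\to G_r(x)$ under the null hypothesis.

The symbol $\mathcal C$ denotes a compact subset of $\Theta_0$. For simple hypotheses it denotes a compact subset of $\Theta$, and under $P_{\theta_0}$ the statistic is the one that tests $\theta_0$.

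\section{Accuracy of the chi-square approximation}\label{sec:main}

\subsection{Arbitrary schedules}

\begin{theorem}\label{thm:all}
For every schedule, every $\beta\ge0$ and every $\mathcal C$,
\[
\sup_{\theta_0\in\mathcal C}\ \sup_{x\ge0}\big|P_{\theta_0}(T\le x)-G_r(x)\big|=O\big(K^{-r/(r+1)}\big).
\]
\end{theorem}

For $r=1$ this is the Berry--Esseen order, and for the simple Rao-type statistic it is Esseen's order. The theorem shows that the nonlinearity of the other statistics costs nothing.

\subsection{Almost every schedule}

Lemma~\ref{lem:main} in the Appendix constructs functions
\[
e_k(x;\theta_0)=\sum_{l=0}^{3k}c_{kl}(\theta_0,\pi)\,G_{r+2l}(x),\qquad k\ge1,
\]
with smooth coefficients $c_{kl}$. We say that \emph{the expansion of order $\rho$ holds} at $\theta_0$ if
\begin{equation}\label{eq:exp}
\sup_{x\ge0}\Big|P_{\theta_0}(T\le x)-G_r(x)-\sum_{1\le k<\rho}K^{-k}e_k(x;\theta_0)\Big|=O(K^{-\rho}).
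\end{equation}
The approximation contains no half-integer powers of $K$ and no discontinuous terms. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\beta\ge0$.
\begin{enumerate}
\item[(a)] Let $L\ge10$. There is a null set $\mathcal N\subset\mathcal Y$, depending only on $\beta$ and $L$, with the following property. If $y\notin\mathcal N$, then for all stress conditions, all hypotheses, all four statistics and all
\[
\rho<\frac{L-1}{8},
\]
the expansion of order $\rho$ holds uniformly in $\theta_0\in\mathcal C$, for every $\mathcal C$.
\item[(b)] Let $L\ge6$, and fix the stress conditions and a null value $\theta_0$. For almost every schedule, the expansion of order $\rho$ holds at $\theta_0$ for every $\rho<\rho_L$, where $\rho_L$ is given in Table~\ref{tab:rho}.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Exponents in Theorem~\ref{thm:main}(b).}\label{tab:rho}
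\begin{tabular}{lcc}
\toprule
Statistic & $\rho_6$ & $\rho_L$, $L\ge7$\\
\midrule
Any of the four & $4/5$ & $(L+1)/8$\\
Rao-type, simple hypothesis & $5/4$ & $(L-1)/4$\\
Any of the four, $\sigma$ known & $3/2$ & $L/4$\\
Rao-type, simple hypothesis, $\sigma$ known & $5/2$ & $(L-1)/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Whenever $\rho>1$ is allowed, the chi-square approximation has error $K^{-1}e_1+o(K^{-1})$. This covers all four statistics for $L\ge8$. The designs in \cite{JPP} have $L=6$. For almost every schedule of that length, the conclusion covers seven of the eight statistics for simple hypotheses studied there; the exception is the Wald-type test of all three parameters.
\end{remark}

\begin{remark}
Suppose that the inspection times are perturbed once, before the experiment, by arbitrarily small amounts drawn from a density. Then Theorem~\ref{thm:main} applies with probability one, conditionally on the schedule obtained. The test itself is not randomized.
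\end{remark}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] For every schedule, $T$ has an atom of mass at least $cK^{-RL/2}$. Hence \eqref{eq:exp} is false for $\rho>RL/2$.
\item[(b)] Let $R=2$ and $\beta=1$, and consider the Rao-type test for $\alpha_0$ with $\alpha_1$ and $\sigma$ known. For every $L$ there is a dense set of pairs of schedules and parameter vectors at which $T$ has an atom of mass at least $cK^{-1/2}$.
\item[(c)] Let $L\ge6$, fix $\pi$, and consider the Rao-type test of a simple hypothesis that involves $\alpha_0$ or $\alpha_1$. For almost every schedule, $\sup_x|P_{\theta_0}(T\le x)-G_r(x)|$ is of exact order $1/K$.
\end{enumerate}
\end{proposition}

By (a), linear growth in $L$ is the correct order for the exponent in Theorem~\ref{thm:main} when $R$ is fixed. By (b), ``almost every'' cannot be replaced by ``every'', and Theorem~\ref{thm:all} is sharp for $r=1$.

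\section{Calibrated tests}\label{sec:calib}

A simple hypothesis can be calibrated by simulation. For a composite hypothesis the null distribution depends on unknown parameters, and the uniformity in Theorem~\ref{thm:main}(a) is needed. Let $\gamma\in(0,1)$ and $c_\gamma=G_r^{-1}(1-\gamma)$. For the Rao-type test put $\check\theta=\widetilde\theta$. For the Wald-type test let $\check\theta$ be the point of $\Theta_0$ nearest to $\widehat\theta$.

\begin{theorem}\label{thm:calib}
Let the hypothesis be composite, $L\ge10$, $y\notin\mathcal N$ and $1<\rho<(L-1)/8$.
\begin{enumerate}
\item[(a)] There are smooth functions $b_k$ on $\Theta_0$, depending on $\gamma$ and the design, with $b_1(\theta)=-e_1(c_\gamma;\theta)/\{c_\gamma g_r(c_\gamma)\}$, such that for every $\mathcal C$
\[
\sup_{\theta_0\in\mathcal C}\Big|P_{\theta_0}\Big(T>c_\gamma\exp\Big\{\sum_{1\le k<\rho}K^{-k}b_k(\check\theta)\Big\}\Big)-\gamma\Big|=O(K^{-\rho}).
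\]
\item[(b)] Let $c_K(\theta)=\inf\{x:P_\theta(T\le x)\ge1-\gamma\}$. For every $\mathcal C$, the parametric bootstrap test satisfies
\[
\sup_{\theta_0\in\mathcal C}\big|P_{\theta_0}\{T>c_K(\check\theta)\}-\gamma\big|=O\big(K^{-\min(\rho,2)}\big).
\]
In particular the error is $O(K^{-2})$ for $L\ge18$.
\end{enumerate}
\end{theorem}

Both calibrations keep the statistic and its tuning parameter. They move the critical value by $O_P(1/K)$ only.

\section{Concluding remarks}\label{sec:concl}

Although interval-monitored data lie on a lattice, the tests of \cite{JPP} have, for almost every schedule, the higher-order behaviour familiar from continuous data, up to an order proportional to the number of inspections.

Several limitations should be noted. The results concern the uncontaminated null model and a smooth constraint $h$. The exceptional set and the constants are not explicit, so the theorems do not certify a given schedule at a given sample size. We have not determined the best exponent between $(L-1)/8$ and $RL/2$, nor whether Theorem~\ref{thm:all} is sharp for $r=2,3$. For $L=6,7$ the rate $O(1/K)$ remains open for the Wald-type tests and the composite Rao-type tests with $\sigma$ unknown. Up to Proposition~\ref{prop:nonres}, the normal distribution is used only to verify Lemma~\ref{lem:reg}. An extension to other location-scale families would therefore rest mainly on an analogue of Lemma~\ref{lem:wronski}.

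\begin{thebibliography}{99}\small
\bibitem{AP} Angst, J. and Poly, G. (2017). A weak Cram\'er condition and application to Edgeworth expansions. \emph{Electron. J. Probab.} 22.
\bibitem{BaiRao} Bai, Z.~D. and Rao, C.~R. (1991). Edgeworth expansion of a function of sample means. \emph{Ann. Statist.} 19, 1295--1315.
\bibitem{BGMP} Basu, A., Ghosh, A., Mart\'in, N. and Pardo, L. (2022). A robust generalization of the Rao test. \emph{J. Bus. Econom. Statist.} 40, 868--879.
\bibitem{BHHJ} Basu, A., Harris, I.~R., Hjort, N.~L. and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85, 549--559.
\bibitem{BMMP} Basu, A., Mandal, A., Mart\'in, N. and Pardo, L. (2016). Generalized Wald-type tests based on minimum density power divergence estimators. \emph{Statistics} 50, 1--26.
\bibitem{Beran} Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.
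\bibitem{BG} Bhattacharya, R.~N. and Ghosh, J.~K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.
\bibitem{Bobkov} Bobkov, S.~G. (2018). Central limit theorem and Diophantine approximations. \emph{J. Theoret. Probab.} 31, 2390--2411.
\bibitem{BHW} Booth, J.~G., Hall, P. and Wood, A.~T.~A. (1994). On the validity of Edgeworth and saddlepoint approximations. \emph{J. Multivariate Anal.} 51, 121--138.
\bibitem{CG} Chandra, T.~K. and Ghosh, J.~K. (1979). Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A} 41, 22--47.
\bibitem{CF} Cordeiro, G.~M. and Ferrari, S.~L.~P. (1991). A modified score test statistic having chi-squared distribution to order $n^{-1}$. \emph{Biometrika} 78, 573--582.
\bibitem{DF} Dolgopyat, D. and Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. \emph{Int. Math. Res. Not.}
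\bibitem{Efron} Efron, B. (1975). Defining the curvature of a statistical problem. \emph{Ann. Statist.} 3, 1189--1242.
\bibitem{Esseen} Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77, 1--125.
\bibitem{FJ} Frydenberg, M. and Jensen, J.~L. (1989). Is the `improved likelihood ratio statistic' really improved in the discrete case? \emph{Biometrika} 76, 655--661.
\bibitem{Gaunt} Gaunt, R.~E. (2021). Bounds for the chi-square approximation of the power divergence family of statistics. arXiv:2107.00535.
\bibitem{GU} G\"otze, F. and Ulyanov, V.~V. (2003). Asymptotic distribution of $\chi^2$-type statistics. Preprint, Universit\"at Bielefeld.
\bibitem{Hlawka} Hlawka, E. (1950). \"Uber Integrale auf konvexen K\"orpern I. \emph{Monatsh. Math.} 54, 1--36.
\bibitem{Hor} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
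\bibitem{JPPa} Jaenada, M., Pardo, L. and Prajapat, K. (2026). Robust inference for cyclic-stress accelerated life tests under interval monitoring with lognormal lifetimes. arXiv:2606.06699.
\bibitem{JPP} Jaenada, M., Pardo, L. and Prajapat, K. (2026). Robust tests for log-normal lifetimes under cyclic-stress accelerated tests and interval monitoring. arXiv:2609.21434.
\bibitem{Song} Song, K. (2019). A uniform-in-$P$ Edgeworth expansion under weak Cram\'er conditions. arXiv:1806.01431.
\bibitem{UZ} Ulyanov, V.~V. and Zubov, V.~N. (2009). Refinement on the convergence of one family of goodness-of-fit statistics to chi-squared distribution. \emph{Hiroshima Math. J.} 39, 133--161.
\bibitem{WHB} Wei, Y., Hu, J. and Bai, Z. (2025). A general partial Cram\'er's condition for Edgeworth expansion of a function of sample means with applications. arXiv:2511.01603.
\bibitem{Yarnold} Yarnold, J.~K. (1972). Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. \emph{Ann. Math. Statist.} 43, 1566--1580.
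\end{thebibliography}

\appendix
\section{Proofs}

Put $\eps=K^{-1/2}$. The constants $c,C>0$, and those implied by $\lesssim$, do not depend on $K$, $\pi$, $\theta_0\in\mathcal C$, or the variables $x,t,m$ below. All local constructions can be made smoothly in $(\theta_0,\pi)$, so uniformity follows from compactness. A quantity is \emph{negligible} if it is $O(K^{-A})$ for every $A$. A family of functions of $u$ is \emph{Gaussian-bounded} if each derivative is $\lesssim e^{-c|u|^2}$.

\subsection*{Proof of Lemma \ref{lem:reg}}

We have $\partial\mu_i/\partial\alpha_1=\bar s_i=s_F+\Delta_i\,w(\Delta_i)$, where $\Delta_i=s_{iC}-s_F\in(0,1]$ and $w(\Delta)=\tau e^{-\alpha_1\Delta}/(\tau e^{-\alpha_1\Delta}+1-\tau)$. Since $\alpha_1<1$,
\[
(\Delta w)'=w\{1-\alpha_1\Delta(1-w)\}>0\qquad\text{on }(0,1].
\]
So $\bar s_2>\bar s_1$, and $\mu_2-\mu_1$ is a function of $\alpha_1$ alone with positive derivative. Hence $\theta\mapsto(\mu_1,\mu_2,\sigma)$ is a diffeomorphism onto its image. Also $(\mu_i,\sigma)$ is a smooth function of $a_{i1}=\Phi^{-1}(p_{i1})$ and $a_{i2}=\Phi^{-1}(p_{i1}+p_{i2})$. This proves the second assertion. It also shows that $\xi^\top\nabla p_{ij}=0$ for all $i,j$ only if $\xi=0$, so $\bJ$ is positive definite.

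If $\xi^\top\bK\xi=0$, then $\xi^\top\nabla p_{ij}=c_ip_{ij}^{1-\beta}$ for some constants $c_i$. Summing over $j$ gives $c_i=0$, and so $\xi=0$. \qed

\subsection*{The statistics as functions of the counts}

Let $D=RL$, and let $v\in\R^D$ have coordinates $v_{ij}=n_{ij}/K$, $2\le j\le L+1$. Put $v_{i1}=\pi_i-\sum_{j\ge2}v_{ij}$, $v_0=E_{\theta_0}v$ and $\Omega=K\operatorname{Cov}_{\theta_0}(v)$. Let $\Psi(\theta)$ be the $q\times D$ matrix with columns $\psi_{ij}-\psi_{i1}$. Then
\begin{equation}\label{eq:affine}
U(\theta;v)=U(\theta;0)-\Psi(\theta)v,\qquad \Psi(\theta_0)\Omega\Psi(\theta_0)^\top=\bK(\theta_0).
\end{equation}
By Lemma~\ref{lem:reg}, the row space $V(\theta)$ of $\Psi(\theta)$ has dimension $q$. Let $\vartheta(v)$ denote $\widehat\theta$ for the Wald-type statistics, $\widetilde\theta$ for the composite Rao-type statistic, and $\theta_0$ for the simple Rao-type statistic.

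\begin{lemma}\label{lem:geom}
On a ball $\mathcal B$ about $v_0$, whose radius does not depend on $K$, the map $\vartheta$ is smooth with $\vartheta(v_0)=\theta_0$, and $T=K|F(v)|^2$ for a smooth map $F:\mathcal B\to\R^r$. Moreover:
\begin{enumerate}
\item[(i)] $F(v_0)=0$ and $F'(v_0)\Omega F'(v_0)^\top=I_r$;
\item[(ii)] if $v,v+e\in\mathcal B$ and $e\perp V(\vartheta(v))$, then $\vartheta(v+e)=\vartheta(v)$ and $F(v+e)=F(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The divergence is lower semicontinuous on the product of the closed simplices and vanishes only on the diagonal. Let $v\to v_0$, and let $\theta$ have loss at most that of $\theta_0$. Then the loss at $\theta$ tends to zero, so $p_{ij}(\theta)\to p_{ij}(\theta_0)$, and $\theta\to\theta_0$ by Lemma~\ref{lem:reg}. Thus, for $v$ near $v_0$, both minimizers exist and are close to $\theta_0$. They solve
\[
U(\theta;v)=0,\qquad\text{respectively}\qquad U(\theta;v)+H(\theta)\lambda=0,\quad h(\theta)=0,
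\]
with $\lambda$ small. At $v_0$ the Jacobians of these systems are $\bJ$ and $\left(\begin{smallmatrix}\bJ&H\\H^\top&0\end{smallmatrix}\right)$, which are nonsingular. So the solutions are locally unique and smooth.

For the four statistics we take $F$ to be, in order,
\[
\bS(\theta_0)^{-1/2}(\widehat\theta-\theta_0),\quad (H^\top\bS H)^{-1/2}h\big|_{\widehat\theta},\quad \bK^{-1/2}U\big|_{\theta_0},\quad (Q^\top\bK Q)^{-1/2}Q^\top U\big|_{\widetilde\theta}.
\]
At $v_0$ the derivative of $\widehat\theta$ is $\bJ^{-1}\Psi$. The derivative of $Q^\top U(\widetilde\theta;v)$ is $-Q^\top\Psi+Q^\top\bJ\widetilde\theta{}'$. This equals $-Q^\top\Psi$, because $Q^\top\bJ=(H^\top\bJ^{-1}H)^{-1}H^\top$ and $H^\top\widetilde\theta{}'=0$. Now (i) follows from \eqref{eq:affine}.

In (ii), equation \eqref{eq:affine} gives $U(\vartheta(v);v+e)=U(\vartheta(v);v)$. Local uniqueness yields $\vartheta(v+e)=\vartheta(v)$, and then $F(v+e)=F(v)$.
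\end{proof}

Everything up to Proposition~\ref{prop:nonres} uses only (i) and (ii). It therefore holds uniformly over any compact smooth family of maps $F$ with these properties.

\subsection*{Reduction to Fourier integrals}

Let $0\le\chi\le1$ be a smooth function that equals one near $v_0$ and has sufficiently small support inside $\mathcal B$. Interpolating factorials by the gamma function, define
\[
f(v)=\chi(v)K^D\prod_iK_i!\prod_j\frac{p_{ij}(\theta_0)^{Kv_{ij}}}{(Kv_{ij})!}.
\]
By Binet's formula, $\ln x!=(x+\frac12)\ln x-x+\frac12\ln2\pi+2\int_0^\infty\arctan(t/x)(e^{2\pi t}-1)^{-1}dt$. The last term is a smooth function of $1/x$ up to $1/x=0$. Hence
\begin{equation}\label{eq:stirling}
f(v)=K^{D/2}\chi(v)\,a(v,1/K)\,e^{-K\Lambda(v)},\qquad \Lambda(v)=\sum_{i,j}v_{ij}\ln\frac{v_{ij}}{\pi_ip_{ij}(\theta_0)},
\end{equation}
with $a$ smooth on $\mathcal B\times[0,1]$ and $a(v_0,0)=\{(2\pi)^D\det\Omega\}^{-1/2}$. The function $\Lambda$ and its gradient vanish at $v_0$, and its Hessian there is $\Omega^{-1}$.

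Let $v=\Gamma(u)$ be a smooth chart, defined on a small ball, with $\Gamma(0)=v_0$ and with range containing the support of $\chi$. Then $\Lambda(\Gamma(u))\ge c|u|^2$, and every $u$-derivative of $\eps^{-2}\Lambda(\Gamma(\eps u))$ of positive order is $O(1+|u|)$. Therefore the rescaled density
\begin{equation}\label{eq:gb}
g(u)=\eps^Df(\Gamma(\eps u))\,|\det\Gamma'(\eps u)|\quad\text{is Gaussian-bounded.}
\end{equation}
By Lemma~\ref{lem:geom}(i) we can complete $F$ by linear functions $w$ of $v-v_0$ so that the derivative $N$ of $u=(F,w)$ at $v_0$ satisfies $N\Omega N^\top=I_D$. We call the resulting $\Gamma$ the \emph{normal chart}, and write $u=(z,w)$ with $z\in\R^r$.

For $m\in\Z^D$ and $t\in\R$, put
\[
I_m(t)=\int_{\sqrt K|F(v)|\le t}f(v)\,e^{-2\pi\mathrm iKm\cdot v}\,dv .
\]
By \eqref{eq:gb}, $|I_m(t)|\le C$.

\begin{lemma}\label{lem:main}
The function $I_0$ has a bounded Lipschitz constant. There are functions $e_k$ of the form stated in Section~\ref{sec:main} such that, for every $\rho>0$ and uniformly in $x\ge0$,
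\[
I_0(\sqrt x)=G_r(x)+\sum_{1\le k<\rho}K^{-k}e_k(x;\theta_0)+O(K^{-\rho}).
\]
\end{lemma}

\begin{proof}
In the normal chart, $I_0(t)=\int_{|z|\le t}g(u)\,du$. This gives the Lipschitz bound.

Write $\bar\Lambda(u)=\Lambda(\Gamma(u))=|u|^2/2+\Lambda_3(u)+O(|u|^4)$, with $\Lambda_3$ a cubic form. By \eqref{eq:stirling},
\[
g(u)=\bar a(\eps u,\eps^2)\exp\{-\eps^{-2}\bar\Lambda(\eps u)\},\qquad
\eps^{-2}\bar\Lambda(\eps u)=\int_0^1(1-t)\,u^\top\bar\Lambda''(t\eps u)u\,dt,
\]
where $\bar a$ is smooth, has compact support in its first argument, and satisfies $\bar a(0,0)=(2\pi)^{-D/2}$. So every $\eps$-derivative of $g$ is $\lesssim e^{-c|u|^2}$. Taylor's formula gives, for each $n$,
\[
g(u)=(2\pi)^{-D/2}e^{-|u|^2/2}\Big\{1+\sum_{1\le j<n}\eps^jP_j(u)\Big\}+O(\eps^ne^{-c|u|^2}),
\]
where $P_j$ is a polynomial of degree at most $3j$ with coefficients smooth in $(\theta_0,\pi)$.

The formula for $g$ is invariant under $(\eps,u)\mapsto(-\eps,-u)$, so $P_j$ has the parity of $j$. The odd terms therefore integrate to zero over $\{|z|^2\le x\}$. A monomial of degree $2l$ in $z$ contributes its standard normal expectation times $G_{r+2l}(x)$. Define $e_k$ as the contribution of $P_{2k}$, and take $n=\lceil2\rho\rceil$.
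\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\rho\ge1/2$ and $M=K^{\rho-1/2}$. For every $A$,
\[
\sup_{t\ge0}|P_{\theta_0}(T\le t^2)-I_0(t)|\lesssim K^{-\rho}+\sup_t\sum_{m\ne0}|I_m(t)|\,(1+|m|/M)^{-A}.
\]
\end{lemma}

\begin{proof}
Put $f_t=f\,\mathbf 1\{\sqrt K|F|\le t\}$. By Hoeffding's inequality,
\[
P_{\theta_0}(T\le t^2)=K^{-D}\sum_{n\in\Z^D}f_t(n/K)+O(e^{-cK}).
\]
Let $k$ be a smooth probability density supported in the unit ball. Put $\lambda=K^{-\rho-1/2}$ and $k_\lambda(v)=\lambda^{-D}k(v/\lambda)$. Since $F$ is Lipschitz and $f\ge0$,
\[
f_{t-CK^{-\rho}}*k_\lambda\ \le\ (f*k_\lambda)\,\mathbf 1\{\sqrt K|F|\le t\}\ \le\ f_{t+CK^{-\rho}}*k_\lambda .
\]
By \eqref{eq:gb}, $|\nabla f(v)|\lesssim K^{(D+1)/2}e^{-cK|v-v_0|^2}$. Hence $K^{-D}\sum_n|f*k_\lambda-f|(n/K)\lesssim\lambda\sqrt K=K^{-\rho}$. Poisson summation gives
\[
K^{-D}\sum_n(f_t*k_\lambda)(n/K)=\sum_mI_m(t)\,\widehat k(m/M),
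\]
where $\widehat k$ decreases rapidly and $\widehat k(0)=1$. The Lipschitz bound for $I_0$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:all}}

Apply Lemma~\ref{lem:smooth} with $\rho=r/(r+1)$, so that $1\le M\le K^{1/4}$. The terms with $|m|>K^{1/3}$ have a negligible sum. Let $0<|m|\le K^{1/3}$.

In the normal chart, $|I_m(t)|$ is the modulus of
\[
\int_{|z|\le t}g(u)\,e^{-2\pi\mathrm i\sqrt K\,m\cdot Z(u)}\,du,\qquad Z(u)=\eps^{-1}\{\Gamma(\eps u)-v_0\}.
\]
With negligible error, a smooth cutoff lets us assume that $g$ is supported in $|u|\le K^{1/12}$; it remains Gaussian-bounded. Write $\Gamma'(0)=(A_1,A_2)$ according to $u=(z,w)$. On $|u|\le2K^{1/12}$ we have
\[
Z'=(A_1,A_2)+O(K^{-5/12}),\qquad \partial^\alpha Z=O(\eps^{|\alpha|-1}).
\]
Fix a small constant $c_0>0$.

Suppose first that $|A_2^\top m|\ge c_0$. In some fixed $w$-direction the derivative of $m\cdot Z$ is at least $c_0/2$, and all higher derivatives of $m\cdot Z$ are bounded. Repeated integration by parts in that direction shows that $I_m(t)$ is negligible.

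The remaining $m$ lie within a bounded distance of the $r$-dimensional space $\ker A_2^\top$. So $O(S^r)$ of them satisfy $|m|\le S$, for $S\ge1$. If $c_0$ is small they also satisfy $|A_1^\top m|\ge c|m|$. We claim that for these $m$
\begin{equation}\label{eq:decay}
|I_m(t)|\lesssim(\sqrt K|m|)^{-(r+1)/2}.
\end{equation}
Fix $w$ and put $\Xi=2\pi\sqrt K|A_1^\top m|$. Up to a constant the phase is $\Xi\varphi(z)$, where $\varphi(0)=0$, $\nabla\varphi=e+o(1)$ for a unit vector $e$, and $\partial^\alpha\varphi=O(\eps^{|\alpha|-1})$. Two applications of the divergence theorem give
\[
\int_{|z|\le t}g\,e^{\mathrm i\Xi\varphi}dz=\frac1{\mathrm i\Xi}\int_{|z|=t}g\,\frac{z\cdot\nabla\varphi}{t|\nabla\varphi|^2}\,e^{\mathrm i\Xi\varphi}\,dS+O(\Xi^{-2}e^{-c|w|^2}).
\]
The surface integral vanishes for $t>K^{1/12}$. For smaller $t$, the function $\omega\mapsto\varphi(t\omega)/t$ on the unit sphere is uniformly $C^\infty$-close to $e\cdot\omega$, which has two nondegenerate critical points. For such phases the method of stationary phase \cite[Theorems 7.7.1 and 7.7.5]{Hor} bounds an oscillatory integral of frequency $\Xi t$ by $C(\Xi t)^{-(r-1)/2}$ times a $C^n$ norm of the amplitude, for a fixed $n$. (For $r=1$ this is trivial.) The surface integral is therefore
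\[
\lesssim t^{r-1}(\Xi t)^{-(r-1)/2}e^{-c(t^2+|w|^2)}\lesssim\Xi^{-(r-1)/2}e^{-c|w|^2}.
\]
Since $r\le3$, integration over $w$ proves \eqref{eq:decay}.

Summing over dyadic ranges $|m|\asymp S$, the series in Lemma~\ref{lem:smooth} is
\[
\lesssim\sum_SS^r(\sqrt KS)^{-(r+1)/2}(1+S/M)^{-A}\lesssim K^{-(r+1)/4}M^{(r-1)/2}=K^{-r/(r+1)}.
\]
For $r=1$ we have used $M=1$. Lemma~\ref{lem:main} completes the proof. \qed

\subsection*{A sufficient condition for the expansion}

\begin{proposition}\label{prop:nonres}
Let $\rho\ge1/2$ and $\delta>0$. Suppose that for all large $K$
\begin{equation}\label{eq:nonres}
\dist(m,V(\theta))>K^{-1/2+\delta}
\end{equation}
for every $m\in\Z^D$ with $0<|m|\le K^{\rho-1/2+\delta}$ and every value $\theta$ of $\vartheta$ with $|\theta-\theta_0|\le K^{-1/2+\delta}$. Then \eqref{eq:exp} holds. If the hypothesis holds uniformly in $\theta_0\in\mathcal C$, so does the conclusion.
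\end{proposition}

\begin{proof}
Let the columns of $E_1$ be a basis of $V(\theta_0)$. Let the columns of $E_2(\theta)$ be an orthonormal basis of $V(\theta)^\perp$ that depends smoothly on $\theta$ near $\theta_0$. Define
\[
\Gamma(\zeta,w)=v_0+E_1\zeta+E_2(\theta_\zeta)w,\qquad \theta_\zeta=\vartheta(v_0+E_1\zeta).
\]
Its derivative at the origin is the invertible matrix $(E_1,E_2(\theta_0))$, so $\Gamma$ is a chart. By Lemma~\ref{lem:geom}(ii), $F(\Gamma(\zeta,w))$ does not depend on $w$.

Write $I_m(t)$ in this chart, rescaled by $\eps$, and fix $\zeta$. The indicator is then constant in $w$. The phase is affine in $w$, with frequency $\sqrt KE_2(\theta_{\eps\zeta})^\top m$, whose length is $\sqrt K\dist(m,V(\theta_{\eps\zeta}))$. By \eqref{eq:gb}, for every $A$,
\[
|I_m(t)|\lesssim\int e^{-c|\zeta|^2}\big\{1+\sqrt K\dist(m,V(\theta_{\eps\zeta}))\big\}^{-A}d\zeta ,
\]
the integral being over the domain of the rescaled chart. The region $|\zeta|>K^{\delta/2}$ contributes negligibly. In the remaining region $|\theta_{\eps\zeta}-\theta_0|\le K^{-1/2+\delta}$, and \eqref{eq:nonres} applies. Thus $I_m(t)$ is negligible for $0<|m|\le MK^\delta$, and there are only polynomially many such $m$. In Lemma~\ref{lem:smooth}, the terms with $|m|>MK^\delta$ also have a negligible sum. Lemma~\ref{lem:main} now gives \eqref{eq:exp}.
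\end{proof}

\subsection*{Dependence of the score on the schedule}

\begin{lemma}\label{lem:wronski}
Let $\beta\ge0$, $a\in\R$, and $\ell(x)=\nu_1x+\nu_2(x^2-1)$ with $\nu\ne0$. For $b>a$ put $p=\Phi(b)-\Phi(a)$ and $\psi(b)=p^{\beta-1}\int_a^b\ell\phi$. Then $\psi'(b)$ and $\psi''(b)$ are never both zero.
\end{lemma}

\begin{proof}
We have $\psi'=p^{\beta-2}\phi(b)W$, where
\[
W=\ell(b)p-(1-\beta)\int_a^b\ell\phi,\qquad W'=\ell'(b)p+\beta\ell(b)\phi(b).
\]
Suppose that $W=W'=0$ at $b$. If $\ell(b)=0$, then $\ell'(b)=0$ and $\ell$ is a multiple of $(x-b)^2$. This is impossible, because $\int_\R\ell\phi=0$. So we may scale $\ell$ to have $\ell(b)=1$, and then $W=0$ forces $\beta\ne1$.

Put $h_b=\phi(b)/p$, $h_a=\phi(a)/p$, $\Delta=b-a$ and $n=1+b^2$. From $W'=0$ and $\int_\R\ell\phi=0$,
\[
\ell(b-t)=1+\beta h_bt-(1+\beta h_bb)\,t^2/n .
\]
Let $t_1$ and $t_2$ be the first two moments of the density $\phi(b-t)/p$ on $(0,\Delta)$. The equation $W=0$ becomes
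\begin{equation}\label{eq:W}
\frac{\beta}{1-\beta}=\beta h_bt_1-(1+\beta h_bb)\frac{t_2}{n}.
\end{equation}

\emph{Case $0\le\beta<1$.} The density is log-concave, so its survival function is log-concave and hence at most $e^{-h_bt}$. It follows that $h_bt_1\le1$ and $h_b^2t_2\le2$. With $z=(t_2/n)^{1/2}>0$ we get $h_b|b|t_2/n\le\sqrt2\,z$. Then \eqref{eq:W} gives
\[
\beta+\beta^2\le\beta+\sqrt2\,\beta z-z^2 .
\]
This is impossible, since the form $\beta^2-\sqrt2\,\beta z+z^2$ is positive definite.

\emph{Case $\beta>1$.} Put $d=h_b-h_a$. Integration by parts gives $t_1=b+d$ and $t_2=1+bt_1-\Delta h_a$. Substituting in \eqref{eq:W},
\begin{equation}\label{eq:W2}
-\frac{n}{\beta-1}=\beta h_b(d+b\Delta h_a)-bd+\Delta h_a .
\end{equation}
Here $d+b\Delta h_a>0$, because $h_b/h_a=e^{-b\Delta+\Delta^2/2}>1-b\Delta$. So \eqref{eq:W2} requires $bd>0$. If $b<0$ then $d>0$, so we must have $b>0$ and $d>0$. But then the right side of \eqref{eq:W2} is at least $\beta d^2-bd\ge-b^2/(4\beta)>-n/(\beta-1)$, a contradiction.
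\end{proof}

Now consider a single condition with parameters $(\mu,\sigma)$, cell probabilities $p_j$, and $a_j=(y_j-\mu)/\sigma$. For $\nu\in\R^2$ set
\[
\psi_j^\nu=p_j^{\beta-1}(\nu_1\partial_\mu+\nu_2\partial_\sigma)p_j=\sigma^{-1}p_j^{\beta-1}\int_{a_{j-1}}^{a_j}\{\nu_1x+\nu_2(x^2-1)\}\phi(x)\,dx .
\]
Let $B\subset\mathcal Y$ be a product of compact intervals $B_1,\dots,B_L$, and let $(\mu,\sigma)$ range over a compact set. Write $\|\cdot\|$ for the distance to $\Z$.

\begin{lemma}\label{lem:measure}
Uniformly in $(\mu,\sigma)$, $|\nu|\ge c$ and $\eta>0$,
\[
\operatorname{Leb}\big\{y\in B:\|\psi_j^\nu-\psi_1^\nu\|\le\eta\ \text{ for }2\le j\le L\big\}\lesssim\big\{\eta+(\eta/|\nu|)^{1/2}\big\}^{L-1}.
\]
\end{lemma}

\begin{proof}
We may assume $\eta\le1/2$. The $j$th constraint involves only $y_1$, $y_{j-1}$ and $y_j$. By Fubini's theorem it suffices to fix $y_1,\dots,y_{j-1}$ and to show that the admissible $y_j\in B_j$ have measure $\lesssim\eta+(\eta/|\nu|)^{1/2}$.

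Regard $G=(\psi_j^\nu-\psi_1^\nu)/|\nu|$ as a function of $y_j$. Its first three derivatives are bounded, and $|G'|+|G''|\ge c$ by Lemma~\ref{lem:wronski} and compactness. So $B_j$ splits into boundedly many intervals, on each of which $G$ is monotone and either $|G'|\ge c/4$ throughout or $|G''|\ge c/4$ throughout. The constraint places $G$ in one of $O(|\nu|)$ target intervals, which have length $2\eta/|\nu|$ and spacing $1/|\nu|$.

On an interval of the first kind, the preimages have total measure $\lesssim\eta$. On an interval of the second kind, let $y_*$ be the endpoint at which $|G'|$ is least. Then $G'^2\ge(c/2)|G-G(y_*)|$. The two targets nearest to $G(y_*)$ have preimages of measure $\lesssim(\eta/|\nu|)^{1/2}$. The $k$th further target has a preimage of measure $\lesssim(\eta/|\nu|)(k/|\nu|)^{-1/2}$, and these sum to $O(\eta)$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

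We verify the hypothesis of Proposition~\ref{prop:nonres}. It suffices to treat one $\rho\ge1/2$, one box $B$ and one compact set of values $(\mu,\sigma)$, since countably many of each exhaust all cases. It also suffices to treat $K=2^k$: if the hypothesis holds along this sequence with $2\delta$, it holds for all large $K$ with $\delta$. By the Borel--Cantelli lemma, it is therefore enough to prove the following for all sufficiently small $\delta$: the set of $y\in B$ for which \eqref{eq:nonres} fails is contained in a set of measure $O(K^{-\kappa})$, for some $\kappa>0$.

Put $\eta=K^{-1/2+\delta}$, and suppose that \eqref{eq:nonres} fails for some $m$ and $\theta$. Then $|m-\Psi(\theta)^\top\xi|\le\eta$ for some $\xi$. Choose $i$ such that the $i$th block of $m$ is nonzero. The $i$th block of $\Psi(\theta)^\top\xi$ is $(\psi_j^\nu-\psi_1^\nu)_{2\le j\le L+1}$, evaluated at $(\mu_i,\sigma)$, with $\nu=(\xi^\top\nabla\mu_i,\xi^\top\nabla\sigma)$. As in the proof of Lemma~\ref{lem:reg}, this block is an injective linear function of $\nu$. Hence
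\begin{equation}\label{eq:bad}
c\le|\nu|\le CK^{\rho-1/2+\delta},\qquad \|\psi_j^\nu-\psi_1^\nu\|\le\eta\quad(2\le j\le L).
\end{equation}
Split the range of $|\nu|$ into $O(\ln K)$ dyadic pieces $|\nu|\asymp S$. Put $X=S/\eta$, so that $c/\eta\le X\le CK^\rho$. Move $\nu$ to a grid of mesh $\eta$ and $(\mu,\sigma)$ to a grid of mesh $\eta/S$. This replaces $\eta$ by $C\eta$ in \eqref{eq:bad}, and the grids do not depend on $y$. By Lemma~\ref{lem:measure}, each grid point accounts for a set of schedules of measure
\[
\lesssim\eta^{L-1}+X^{-(L-1)/2}.
\]

\emph{Part (a).} There are $O(X^4)$ grid points, so each dyadic piece contributes
\[
\lesssim X^4\eta^{L-1}+X^{(9-L)/2}.
\]
Both terms are bounded by a negative power of $K$ when $L\ge10$, $\rho<(L-1)/8$ and $\delta$ is small. Condition \eqref{eq:bad} involves only $\beta$, $L$, $y$ and $(\mu,\sigma,\nu)$. Hence the null set depends only on $\beta$ and $L$, and \eqref{eq:nonres} holds simultaneously for all $\theta$ in any compact set.

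\emph{Part (b).} Now $(\mu,\sigma)$ lies within $C\eta$ of one of $R$ fixed points. Let $d_1$ be the number of free coordinates of $\nu$. It equals $1$ if $\sigma$ is known, since then $\nu_2=0$, and equals $2$ otherwise. Let $d_2$ be the number of coordinates of $(\mu,\sigma)$ that vary. It equals $0$ for the simple Rao-type statistic, and we may take $d_2=d_1$ otherwise. There are $O(X^{d_1}S^{d_2})$ grid points, so each dyadic piece contributes
\[
\lesssim X^{d_1+d_2}\eta^{L-1+d_2}+X^{d_1+d_2-(L-1)/2}\eta^{d_2}.
\]
For small $\delta$, the first term is bounded by a negative power of $K$ whenever
\[
\rho<\frac{L-1+d_2}{2(d_1+d_2)}.
\]
For $(d_1,d_2)=(2,2),(2,0),(1,1),(1,0)$ this gives the four formulas in Table~\ref{tab:rho}. In the last three cases the exponent of $X$ in the second term is negative for $L\ge6$. In the first case the second term is $X^{(9-L)/2}\eta^2$. This is $O(\eta^2)$ for $L\ge9$. For $L=7,8$ it is $O(K^{\rho(9-L)/2-1+2\delta})$, a negative power of $K$ when $\rho<(L+1)/8$ and $\delta$ is small.

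It remains to obtain the exponent $4/5$ for $L=6$. Move $(\mu,\sigma)$ to the nearby fixed point, and move $\nu$ to a grid of mesh $S\eta$. This replaces $\eta$ by $CS\eta$ in \eqref{eq:bad} and uses $O(\eta^{-2})$ grid points. By Lemma~\ref{lem:measure}, each dyadic piece contributes
\[
\lesssim\eta^{-2}(S\eta+\eta^{1/2})^5\lesssim K^{5\rho-4+8\delta}+\eta^{1/2}.
\]
This is bounded by a negative power of $K$ for $\rho<4/5$ and small $\delta$. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}

(a) By \eqref{eq:stirling}, a lattice point nearest to $Kv_0$ has probability at least $cK^{-D/2}$. A continuous function differs from a distribution function, in supremum norm, by at least half of its largest jump.

(b) Here $\psi_{ij}=\{\phi(a_{i,j-1})-\phi(a_{ij})\}/\sigma$. Choose $d>0$ as small as we please with $e^{d^2/2}$ rational. Since $\mu_2-\mu_1$ is strictly monotone in $\alpha_1$, a small change of $\alpha_1$ gives $\mu_2-\mu_1\in\sigma d\Z$. A small change of $y$ then gives $a_{ij}\in d\Z$ for $i=1,2$ and $1\le j\le L$. Every ratio $\phi(a_{ij})/\phi(0)$ is now rational. Thus $KU(\theta_0)$ takes its values in a translate of a fixed lattice in $\R$, and its variance is $O(K)$. By Chebyshev's inequality, one of these values has probability at least $cK^{-1/2}$. Finally, $T$ is a function of $U(\theta_0)$.

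(c) By Theorem~\ref{thm:main}(b) it suffices to show that $e_1\not\equiv0$. In the proof of Lemma~\ref{lem:main}, the terms of $P_2$ of degree six are $\Lambda_3^2/2$. So the coefficient of $G_{r+6}$ in $e_1$ is $\frac12E\,\Lambda_3(Z,0)^2$, with $Z$ standard normal in $\R^r$. The functions $G_{r+2l}$ are linearly independent, so we need only show that $\Lambda_3(\cdot,0)\not\equiv0$.

For this statistic the normal chart is affine, and the set $\{w=0\}$ consists of the points $v_0+\Omega\Psi^\top\xi$. At such a point, $v_{ij}=\pi_ip_{ij}\{1+\xi^\top(\psi_{ij}-E\psi_i)\}$. The cubic term of $\Lambda$ is therefore
\begin{equation}\label{eq:skew}
-\tfrac16\sum_i\pi_i\operatorname{cum}_3(\xi^\top\psi_i).
\end{equation}
Take $\xi$ to be the coordinate vector of $\alpha_0$ or $\alpha_1$. Then $\xi^\top\psi_{ij}=c_i\,p_{ij}^{\beta-1}\partial_\mu p_{ij}$ with $c_i>0$. Choose a schedule so early that $\Phi(a_{iL})<1/3$ for every $i$. Then $\xi^\top\psi_{ij}$ is negative for $j\le L$ and positive for $j=L+1$. So $Y_i=\xi^\top(\psi_{i,L+1}-\psi_i)$ is nonnegative, and it is nonzero with probability $\Phi(a_{iL})$. H\"older's inequality gives $EY_i^2\,EY_i\le\Phi(a_{iL})EY_i^3$, whence
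\[
\operatorname{cum}_3(Y_i)\ge\{1-3\Phi(a_{iL})\}EY_i^3>0 .
\]
Thus \eqref{eq:skew} is nonzero for this schedule. It is real analytic on the connected set $\mathcal Y$, so it is nonzero almost everywhere. \qed

\subsection*{Proof of Theorem \ref{thm:calib}}

(a) Take smooth functions $b_k$ on $\Theta_0$, and put $B(\theta,\kappa)=\exp\{\sum_{1\le k<\rho}\kappa^kb_k(\theta)\}$. For $\kappa\in[0,1]$ define
\[
F_\kappa(v)=F(v)\,\{B(\theta_0,\kappa)/B(\check\theta(v),\kappa)\}^{1/2}.
\]
Near $v_0$, the estimator $\check\theta$ is a smooth function of $\vartheta$, and $\check\theta(v_0)=\theta_0$. So the maps $F_\kappa$ form a compact smooth family with properties (i) and (ii) of Lemma~\ref{lem:geom}. Condition \eqref{eq:nonres} does not involve $F$, and it was verified uniformly in the proof of Theorem~\ref{thm:main}(a).

The inequality $T\le xB(\check\theta,\kappa)$ is equivalent to $K|F_\kappa|^2\le xB(\theta_0,\kappa)$. With $\kappa=1/K$, Proposition~\ref{prop:nonres} gives
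\begin{equation}\label{eq:cal}
P_{\theta_0}\{T\le xB(\check\theta,\kappa)\}=G_r\big(xB(\theta_0,\kappa)\big)+\sum_{1\le l<\rho}\kappa^le_l^{(\kappa)}\big(xB(\theta_0,\kappa);\theta_0\big)+O(K^{-\rho}),
\end{equation}
where $e_l^{(\kappa)}$ is the coefficient of Lemma~\ref{lem:main} for $F_\kappa$. It is smooth in $(\kappa,\theta_0)$, and $e_l^{(0)}=e_l$.

Set $x=c_\gamma$ and expand the right side of \eqref{eq:cal} in powers of $\kappa$. The function $b_k$ affects the $l$th summand only at order $\kappa^{k+l}$ and higher. So the coefficient of $\kappa^k$ is $c_\gamma g_r(c_\gamma)b_k(\theta_0)$ plus a smooth function of $\theta_0$ determined by $b_1,\dots,b_{k-1}$. For $k=1$ this function is $e_1(c_\gamma;\theta_0)$. Choose $b_1,b_2,\dots$ in turn so that these coefficients vanish. The right side of \eqref{eq:cal} is then $1-\gamma+O(K^{-\rho})$.

(b) We may assume $1<\rho\le2$, so that $B=\exp(\kappa b_1)$. By Theorem~\ref{thm:main}(a), the choice of $b_1$, and $g_r(c_\gamma)>0$,
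\[
c_K(\theta)=c_\gamma B(\theta,1/K)+O(K^{-\rho})
\]
uniformly on a compact neighbourhood of $\mathcal C$ in $\Theta_0$. Outside an event of exponentially small probability, $\check\theta$ lies in this neighbourhood. The acceptance event $\{T\le c_K(\check\theta)\}$ then lies between the two events $\{T\le(c_\gamma\pm CK^{-\rho})B(\check\theta,1/K)\}$. By \eqref{eq:cal}, both have probability $1-\gamma+O(K^{-\rho})$. \qed

\end{document}
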